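# The Query Complexity of Exactly Learning Weighted Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning all the edges of a weighted graph, with their weights, from the composite queries of Goodrich, Liu, and Panageas. These ask for a distance, an edge weight, or a connectivity test among the edges above a chosen weight threshold. For graphs with $n$ vertices, degree $n^{o(1)}$, and arbitrary weights in $[1,W]$, we show that the query complexity is $n^{1\pm o(1)}\min\{n,\log 2W\}$. Thus, in the worst case, composite queries save at most a polylogarithmic factor over exhaustive search, even on connected graphs of degree three. We also show that an inverse-polynomial random perturbation of the weights brings the complexity down to $n^{1+o(1)}$, whatever their range.

**Keywords:** exact learning, graph reconstruction, weighted graphs, lower bounds, smoothed analysis

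## 1 Introduction

In graph reconstruction, a learner knows the vertices of a graph and must discover its edges by querying an oracle. The problem models tasks such as mapping a network from delay measurements. Although delays are real numbers, most of the theory concerns unweighted graphs [2–5].

Goodrich, Liu, and Panageas [1] proposed a query model for weighted graphs. Their algorithm sorts the weights into ranges $[2^j,2^{j+1})$, which we call *scales*, and spends $\tilde O(n^{3/2})$ queries per scale on graphs of bounded degree. They regard the resulting factor of $\log W$ as the main obstacle, and they remove it when the weights follow a Pareto distribution. This leaves several basic questions:

- Can every bounded-degree weighted graph be learned with a truly subquadratic number of composite queries?
- What is the optimal dependence on $n$ and $W$?
- How much randomness in the weights is needed to remove the dependence on $W$?
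- Which of the query types are necessary?

### 1.1 Queries

Let $G=(V,E,w)$ be an undirected graph with $n$ vertices, $m$ edges, maximum degree at most $D$, and weights at least 1. For a threshold $t$, the *layer* $G_t$ consists of all the vertices and the edges of weight at least $t$. We write $d_t$ for its shortest-path distance, which is $\infty$ between components. A composite query [1] is any one of the following.

- **Distance query:** $q_d(u,v,t)$ returns $d_t(u,v)$.
- **Edge-weight query:** $q_w(u,v,t)$ returns the weight of $uv$ if it is an edge of $G_t$, and 0 otherwise.
- **Component query:** $q_c(u,S,t)$ reports whether $G_t$ connects $u$ to some vertex of $S$.

EXHAUSTIVE-QUERY learns any graph with $\binom n2$ edge-weight queries.

### 1.2 Related Work

Kannan, Mathieu, and Zhou [2] reconstruct connected unweighted graphs of bounded degree with $\tilde O(n^{3/2})$ distance queries, and verify a given graph with $n^{1+o(1)}$. Buraczewski and Gawrychowski [3] recently improved the reconstruction bound to $n^{4/3+o(1)}$. Bastide and Groenland [4] prove an $\Omega(n\log n)$ lower bound, and Mathieu and Zhou [5] obtain $\tilde O(n)$ for random regular graphs.

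For weights in $[1,W]$, the layer-by-layer algorithm of [1] uses $\tilde O(D^3n^{3/2}\log 2W)$ composite queries. This drops to $\tilde O(D^3n^{3/2})$ for Pareto weights with a fixed parameter. Without thresholds, [1] learns connected graphs with $\tilde O(D^{3W}n^{3/2})$ queries. Component queries originate with Liu and Mukherjee [6].

We use the layering of [1], the recursive Voronoi cells of [2], and the centers of Thorup and Zwick [7]. We also use the halving algorithm [8], in the spirit of its application to query learning in [9], ball growing [10], and a sampling step of the kind used for metric nets [11]. Hiding one edge in a known graph is a standard source of lower bounds [2, 12]. Lemma 17 is an isolation argument of a type common in smoothed analysis [13].

### 1.3 Our Results

**Theorem 1 (Main result).** *Let $3\le D\le n^{o(1)}$ and $W\ge1$. The randomized query complexity of learning graphs of maximum degree $D$ with weights in $[1,W]$ from composite queries is*
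$$n^{1\pm o(1)}\cdot\min\{n,\log 2W\}.$$

The lower bound holds even for verifying one fixed connected graph. It is $\Omega(n^2/\log^2 n)$ when the weights are unrestricted, so the first question above has a negative answer. Table 1 also lists our results for random weights and for queries without a threshold.

**Table 1.** Our results for constant $D\ge3$. Smooth weights are defined in Section 5.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Arbitrary weights in $[1,W]$ | $n^{1+o(1)}\min\{n,\log 2W\}$ | $\tilde\Omega(n\min\{n,\log 2W\})$ |
| $\phi$-smooth weights, any range | $n^{1+o(1)}\log 2\phi$ | $\tilde\Omega(n\min\{\sqrt n,\log\phi\})$ if $\phi\ge n^{16}$ |
| Connected, no threshold | $n^{1+o(1)}$ if $W=o(\log n)$ | $\Omega(n^2)$ if $W\ge2\log n$ |

Goodrich et al. also ask which query types can be omitted. We show that edge-weight queries are redundant on bounded-degree graphs, while omitting either other type forces $\Omega(n^2)$ queries.

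The case $W=1$ of the last row improves the query bound of [3]. We count only queries, however. Unlike the algorithms of [1–3], ours use exponential computation time.

## 2 Preliminaries

Logarithms are base 2. We write $B(x,\rho)$ for the closed ball of radius $\rho$ around $x$. The algorithms know $D\ge2$ and, as appropriate, $W$ or $\phi$.

Our algorithms are always correct, and they switch to EXHAUSTIVE-QUERY after $n^2$ queries. Hence a query bound that holds with probability $1-O(n^{-2})$ also holds in expectation, up to an additive constant.

**Fact 2 (Components [6]).** *A set $X\subseteq V$ can be partitioned according to the components of $G_t$ with $O(|X|\log n)$ component queries.*

To do so, insert the vertices one at a time and binary search over the parts found so far.

**Lemma 3 (Hidden edge).** *Let $e$ be a random weighted edge not in $G$. Suppose that every fixed query has different answers on $G$ and $G+e$ with probability at most $\eta$. An algorithm that is correct with probability at least $2/3$ on both inputs makes at least $1/(3\eta)$ expected queries on $G$. The same holds for random $G$ if the bound $\eta$ holds conditionally on $G$.*

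*Proof.* Fix $G$ and the algorithm's coins, and let $Q$ be the number of queries made on $G$. The run on $G+e$ is identical except with probability at most $\eta Q$. Identical runs cannot both be correct, so $2/3\le1/3+\eta\,\mathbb E[Q]$. ∎

Let $e=(u,v)$ have weight $w_e$. We say that $(x,y)$ *detects* $e$ at threshold $t$ if $t\le w_e$ and
$$d_t(x,u)+w_e+d_t(v,y)<d_t(x,y),$$
where distances are measured without $e$. Adding $e$ changes $q_d(x,y,t)$ only if $(x,y)$ or $(y,x)$ detects it. By the triangle inequality, a detecting pair remains one if we move $x$ along a shortest path toward $u$, or $y$ along a shortest path toward $v$.

## 3 Queries with a Threshold: The Lower Bound

We hide an edge between two leaves of a tree. A vertex near the root is closer to half of the leaves than to the rest, so its distances rule out many light edges at once. To make the learner repeat this work, we replace the top of the tree at every scale. Deeper levels are replaced less often, as in a butterfly network, so nearly $n$ trees fit into $n$ vertices.

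A threshold removes only light edges, so the trees meant for later scales are already present. We make them useless by linking the roots.

### 3.1 Description of the Hard Graph

Let $N=2^h$ be the largest power of two that is at most $n/24$, and assume $h\ge4$. Let $L\le N/h^2$ be a power of two, and let $a$ be the power of two in $[h,2h)$. For $0\le j\le2h$, put
$$b_j=2^{\lfloor j/2\rfloor},\qquad \ell_j=\min\{L,\max\{1,b_j/a\}\}.$$
Thus $\ell_0=1$ and $\ell_{2h}=L$. The graph $G$ has the following parts.

- **Nodes.** A node of level $j$ is a triple $(j,P,T)$. Here $P$ is a binary string of length $\lfloor j/2\rfloor$, and $T$ is one of the consecutive intervals of length $\ell_j$ that partition $\{1,\dots,L\}$. The $N$ nodes of level $2h$ are the *terminals*.
- **Links.** The node $(j,P,T)$ is a parent of $(j+1,P',T')$ if $P$ is a prefix of $P'$ and $T\subseteq T'$. With $\mu=\max T$, we join them by a *link* of length $4^{j+\mu}$. It is one edge if $j=0$. Otherwise it is a path of two edges, of weights $4^\mu$ and $4^{j+\mu}-4^\mu$. In both cases its lightest edge has weight $4^\mu$.
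- **Root path.** Let $r_\tau$ be the level-0 node with interval $\{\tau\}$. For $\tau<L$, we join $r_\tau$ to $r_{\tau+1}$ by an edge of weight $4^\tau$.

Level $j$ has $b_jL/\ell_j\le\max\{b_j,aL\}$ nodes, so there are at most $3N+(2h+1)aL\le8N$ nodes. Including the midpoints of links gives at most $24N$ vertices. We reach exactly $n$ by attaching a unit-weight padding path to $r_L$.

A node of odd level has one parent and two children. A node of even level has at most two parents and one child. Roots have no parents and terminals have no children. Hence $G$ is connected, has maximum degree three, and has degree at most two at each terminal.

The hidden edge $e$ joins a uniformly random ordered pair $(u,v)$ of distinct terminals. Its weight is $4^\sigma$, where $\sigma$ is independent and uniform in $\{1,\dots,L\}$.

### 3.2 Distances in a Layer

Thresholds above $4^L$ remove $e$, so fix $t\le4^L$. Let $\tau\ge1$ be the least integer with $4^\tau\ge t$. Call a node $(j,P,T)$ *past* if $\max T<\tau$, *present* if $\tau\in T$, and *future* otherwise.

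A link is intact in $G_t$ exactly when its parent is not past. Parents of past nodes are past, and the root path is deleted before $r_\tau$. So no past node is connected to a terminal in $G_t$.

The present nodes and their links form a tree $\mathcal T$ with root $r_\tau$, whose leaves are the terminals. Let $\mu_j$ be the right end of the level-$j$ interval containing $\tau$. These numbers are nondecreasing, and $\mu_j<\tau+\ell_j$. Level $j$ of $\mathcal T$ lies at depth
$$\delta_j=\sum_{i<j}4^{i+\mu_i}<\tfrac13\,4^{j+\mu_j}.\tag{1}$$

**Lemma 4 (Layer structure).** *On present nodes, $d_t$ equals the distance in $\mathcal T$. Moreover, every vertex $x$ connected to the terminals in $G_t$ has a set $\Pi(x)$ of at most two present nodes such that, for each terminal, some shortest path from $x$ to it meets $\Pi(x)$.*

*Proof.* Children of present nodes are present. So a link between a future node and a present node has a future parent $(j,P,T)$. Put $\mu=\max T$, and note that $\mu_j\le\mu-1$. The ends of this link are also joined in $G_t$ by the following walk.

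1. Climb to $r_\mu$ through nodes whose intervals end at $\mu$. This costs $\sum_{i<j}4^{i+\mu}$.
2. Follow the root path to $r_\tau$. This costs $\sum_{i=\tau}^{\mu-1}4^i$.
3. Descend $\mathcal T$ to level $j+1$. This costs at most $\sum_{i\le j}4^{i+\mu-1}$.

Each part is shorter than $4^{j+\mu}/3$, so no shortest path traverses the link. A shortest path can therefore pass between future and present nodes only along the edge $r_\tau r_{\tau+1}$. This proves the first claim.

Take $\Pi(x)=\{x\}$ for a present node, and $\Pi(x)=\{r_\tau\}$ for a future node or a padding vertex. For the midpoint of a link, take the union of the sets of its neighbors in $G_t$. ∎

### 3.3 Query Complexity of the Hard Graph

**Lemma 5 (Detection probability).** *Every fixed query has different answers on $G$ and $G+e$ with probability $O(1/(NL))$.*

*Proof.* The tree $\mathcal T$ connects all the terminals, so no component query is affected. An edge-weight query is affected with probability at most $1/\binom N2$. For a distance query, Lemma 4 lets us move its two vertices to present nodes, at the price of a constant factor. It remains to bound the probability that a fixed pair $(x,y)$ of present nodes detects $e$.

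Let $\Lambda$ be the length of the links of $\mathcal T$ at the terminals. By (1), $2\delta_{2h-1}<\Lambda$. Suppose that $x\ne u$ and $y\ne v$, and that $i$ of the two nodes $x,y$ are terminals. Then
$$d_t(x,u)+d_t(v,y)\ge(2+i)\Lambda>d_t(x,y).$$
So detection requires $x=u$ or $y=v$. By symmetry, consider $y=v$, which has probability at most $1/N$.

Let $j$ be the level of the lowest common ancestor of $x$ and $u$ in $\mathcal T$. Given $v$, each value $j$ has probability at most $(N/b_j)/(N-1)\le2/b_j$. All terminals have the same depth, so
$$d_t(x,v)-d_t(x,u)\le2\delta_j<4^{j+\mu_j}.$$
Detection thus requires $\tau\le\sigma<\tau+j+\ell_j$. Since $\ell_j\le1+b_j/a$, the probability of detection with $y=v$ is at most
$$\frac1N\sum_{j=0}^{2h}\frac2{b_j}\cdot\frac{j+\ell_j}{L}\le\frac2{NL}\left(\sum_{j=0}^{2h}\frac{j+1}{b_j}+\frac{2h+1}{a}\right)=O\!\left(\frac1{NL}\right).\qquad∎$$

**Theorem 6 (Lower bound).** *Let $W\ge n^8$. Learning connected graphs of maximum degree three with integer weights in $[1,W]$, with success probability $2/3$, requires*
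$$\Omega\big(n\min\{\log W,\ n/\log^2n\}\big)$$
*expected composite queries. For every $W\ge1$, it requires $\Omega(n)$.*

*Proof.* Let $L$ be the largest power of two that is at most $\min\{\frac14\log W,\,N/h^2\}$. All weights are at most $4^{2h+L}\le n^4\sqrt W\le W$. Now apply Lemmas 3 and 5.

For the last claim, take a unit-weight complete binary tree on $\Theta(n)$ vertices, padded at the root. Hide a unit edge between a random pair of sibling leaves. Only distance and edge-weight queries on that pair are affected, so Lemma 3 applies with $\eta=O(1/n)$. ∎

## 4 Queries with a Threshold: The Algorithm

We now give a ball-by-ball reconstruction algorithm, BBB-R, that spends $n^{1+o(1)}$ queries per scale. The difficulty with recursive Voronoi cells is that splitting a cell requires centers whose neighborhoods are already known [3].

We learn the graph outward from a root and penalize centers that are far from it. A cell then either has its center in the known region and shrinks, or has small diameter. The cells of small diameter let us list a small ball at the frontier cheaply, and we learn that ball recursively.

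### 4.1 Description of BBB-R

**Completion.** The core routine solves the following problem. We have distance and edge-weight oracles for a connected graph with at most $n$ vertices, degree at most $D$, and weights at least 1. Write $d$ for its distance. Some edges are known, and a set $X$ of vertices is marked *open*. Every unknown edge has two open ends and weight at most a given integer $\omega$. We must find the unknown edges. We may *close* a vertex once all its edges are known.

BBB-R takes sets $X_0,X_1,\dots$, finitely many of them nonempty, such that $X_j$ contains both ends of every edge with weight in $[2^j,2^{j+1})$. For weights in $[1,W]$, we use $X_j=V$ for $0\le j\le\log W$.

```
Algorithm 1: BBB-R(X_0, X_1, ...)
1  for each j with X_j nonempty, in decreasing order:
2      partition X_j by the components of the layer with threshold 2^j
3      for each part X:
4          solve completion on its component, with open set X,
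           weights divided by 2^j, and ω = 2
```

Fix an integer $h\ge1$. Hidden constants in this section may depend on $h$. Put
$$p=\lceil n^{1/h}\rceil,\quad k=12^{2h},\quad\theta=1-\tfrac1k,\quad\beta=4k\omega,\quad\Delta=D^{\beta+2},\quad s=4\Delta p.$$

**Predictions.** A *hypothesis* is a connected graph obtained from the initially known graph by adding at most $D|X|$ edges, with weights that are multiples of $1/(4n)$ in $[1,\omega]$. We keep one set of surviving hypotheses throughout the completion instance. Let $\hat d(x,y)$ be a median of their distances between $x$ and $y$.

A pair is *mispredicted* if $|\hat d(x,y)-d(x,y)|>1/4$. A *correction* at such a pair discards every hypothesis whose distance there differs from the true one by more than $1/4$.

**Centers.** Given a root $r$, define
$$g(a,v)=\theta\,d(r,a)+d(a,v),\qquad g(A,v)=\min_{a\in A}g(a,v).$$
Define $\hat g$ from $\hat d$ in the same way. We choose centers using $\hat g$, which costs no queries.

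**Lemma 7 (Centers, after [7]).** *For every vertex set $U$, there is a set $A\ni r$ with $|A|\le3s\log n$ such that, for every vertex $b$, at most $2|U|/s$ vertices $v\in U$ satisfy $\hat g(b,v)<\hat g(A,v)$.*

*Proof.* Start with $A=\{r\}$, and let $Z$ be the set of vertices $b$ violating the conclusion. Add $s$ independent uniform elements of $Z$ to $A$. For fixed $v$, one further uniform element of $Z$ is strictly better than all of them with probability at most $1/(s+1)$. So some outcome leaves at most $|Z||U|/s$ pairs $(b,v)\in Z\times U$ with $\hat g(b,v)<\hat g(A,v)$. Fewer than $|Z|/2$ violators remain, and no new ones appear. Repeat at most $1+\log n$ times. ∎

Call $a$ *sheltered* if $B(a,\beta)$ contains no open vertex. We can test this without queries, because a shortest path to the nearest open vertex uses only known edges. For sheltered $a$, let $\Gamma(a)$ consist of $B(a,\beta)$ and its neighbors. This set is known. It lies within $\beta+1$ hops of $a$, so $|\Gamma(a)|\le\Delta$.

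LOCALIZE takes a set $U$ of open vertices whose distances from $r$ are known, and returns a set of candidate edges.

```
Algorithm 2: LOCALIZE(r, U)
1  if |U| ≤ s: query all pairs in U; return those at distance ≤ ω
2  choose A by Lemma 7, using the current predictions
3  A⁺ ← A together with Γ(a) for every sheltered a in A
4  S ← ⌈4s ln n⌉ independent uniform samples from U;
   query all distances in A⁺ × (S ∪ {r})
5  if one of these pairs is mispredicted: make a correction; go to 2
6  query all distances in A × U
7  for each a in A:
8      U_a ← { v in U : g(a,v) ≤ g(A,v) + 2ω }
9      if a is sheltered: F_a ← LOCALIZE(r, U_a)
10     else: F_a ← { uv : u,v in U_a and |d(r,u) − d(r,v)| ≤ ω }
11 return the union of the sets F_a
```

**Listing a ball.** EXPLORE$(z,x,F)$ starts with $S=Q=\{z\}$. It looks for $u\in S$ and an open $v\notin Q$ such that either $uv\in F$, or known edges join $u$ to $v$ by a path of length at most $x$. It adds $v$ to $Q$, queries $d(z,v)$, and adds $v$ to $S$ if the answer is at most $x$. When no such pair remains, it returns $(S,Q)$.

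**Clearing a ball.** CLEAR$(y,R,Y)$ closes every vertex of $B(y,R)$. It requires that $y$ is open, that $R\ge\omega$, and that $Y$ is the set of open vertices of $B(y,12R)$. Within a call, let $\operatorname{rad}(v)$ be the least radius of a ball around $v$ that contains more than half of $Y$.

```
Algorithm 3: CLEAR(y, R, Y)
1  draw ⌈4 log n⌉ independent uniform samples from Y and query their
   distances to Y; let o be a sample minimizing rad(o)
2  if d(y,o) ≤ 2R: (r,R') ← (o,3R)   else: (r,R') ← (y,R)
3  query the distances from r to Y; ρ₀ ← 0
4  while B(r,R') contains an open vertex:
5      z ← an open vertex nearest to r; ρ ← d(r,z)
6      if ρ < kβ: query the weight of zv for every open v in B(r,ρ+ω);
                  close z; continue with the next iteration
7      if ρ > (1+1/k)ρ₀: ρ₀ ← ρ;
                  F ← LOCALIZE(r, open vertices of B(r,2ρ₀))
8      with x_i = 12^i ρ/k, compute (S_i,Q_i) ← EXPLORE(z,x_i,F) for
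       i = 0,1,..., stopping at the first i with |Q_{i+1}| ≤ p|S_i|
9      CLEAR(z, x_i, S_{i+1})
```

To solve completion, pick $y\in X$, query its distances to $X$, and call CLEAR$(y,R,X)$ with $R\ge\omega$ large enough that $X\subseteq B(y,R)$.

### 4.2 Correctness of BBB-R

**Lemma 8 (Localization).** *Let $\rho_0$ be the distance from $r$ to the nearest open vertex. The output $F$ of LOCALIZE$(r,U)$ contains every unknown edge with both ends in $U$. Every $uv\in F$ satisfies*
$$d(u,v)\le2\big(d(r,u)-\theta\rho_0\big)+4\beta.\tag{2}$$

*Proof.* Let $uv$ be an unknown edge in $U$, and let $a\in A$ attain $g(A,u)$. Then
$$g(a,v)\le g(A,u)+\omega\le g(A,v)+2\omega.$$
So $u,v\in U_a$, and the first claim follows by induction on the recursion.

Pairs from line 1 satisfy (2) because $d(r,u)\ge\rho_0$. If $a$ is not sheltered, then $d(r,a)\ge\rho_0-\beta$. Since $r\in A$, every $v\in U_a$ has $g(a,v)\le d(r,v)+2\omega$, and hence
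$$d(a,v)\le d(r,v)-\theta\rho_0+\beta+2\omega.$$
For a pair from line 10, add this inequality for $u$ and $v$, and use $d(r,v)\le d(r,u)+\omega$ and $5\omega\le2\beta$. ∎

In CLEAR we have $B(y,R)\subseteq B(r,R')$ and $B(r,2R')\subseteq B(y,12R)$. Thus the queries of line 3 identify all the open vertices needed in lines 4–7.

**Lemma 9 (Exploration).** *In line 8 of CLEAR, for each $i\le2h-1$, the set $S_i$ consists of the open vertices of $B(z,x_i)$, and $Q_i\subseteq B(z,x_{i+1})$. The stopping index is at most $2h-2$.*

*Proof.* Write $x=x_i$. At line 8,
$$\beta\le\rho/k\le x\le\rho/12\quad\text{and}\quad\rho_0\le\rho\le(1+1/k)\rho_0.$$
So $B(z,x)\subseteq B(r,2\rho_0)$, and $F$ contains every unknown edge in $B(z,x)$.

Consider a shortest path from $z$ to an open vertex of this ball. Consecutive open vertices on it are joined either by one unknown edge or by a known path of length at most $x$. Hence they all enter $S_i$.

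Now let $u\in S_i$. Then $d(r,u)-\theta\rho_0\le x+2\rho_0/k\le3x$. By (2), each $uv\in F$ has $d(u,v)\le10x$. Therefore $Q_i\subseteq B(z,11x)$.

Let $n_i$ count the open vertices of $B(z,x_i)$. If the stopping test fails at $i\le 2h-2$, then $n_{i+2}\ge|Q_{i+1}|>pn_i$. Failure at all of $i=0,2,\dots,2h-2$ would give $n_{2h}>p^h\ge n$, which is impossible. ∎

**Theorem 10 (Main correctness).** *The output of BBB-R is the weighted edge set of $G$.*

*Proof.* A vertex $z$ is closed only in line 6 of CLEAR, after testing every open vertex within distance $\omega$ of it. By Lemma 9, each recursive call meets the requirements of CLEAR. A call returns only when $B(r,R')$, and hence $B(y,R)$, has no open vertex. So completion is solved correctly.

By induction, BBB-R reaches scale $j$ knowing all edges of weight at least $2^{j+1}$. The unknown edges of $G_{2^j}$ have both ends in one part of $X_j$. The component containing a part consists of the vertices reachable from that part by known edges. Each completion instance is therefore valid, and together they find all edges of scale $j$. ∎

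### 4.3 Query Complexity of BBB-R

**Lemma 11 (Corrections).** *A completion instance makes at most $D|X|\log(4n^3\omega)$ corrections.*

*Proof.* There are at most $(4n^3\omega)^{D|X|}$ hypotheses. Since $\hat d$ is a median, each correction discards at least half of the survivors. Rounding the true unknown weights down to multiples of $1/(4n)$ changes every distance by at most $1/4$, so that hypothesis is never discarded. ∎

In line 4 of LOCALIZE, call $v\in U$ *bad* if some pair in $A^+\times\{v\}$ is mispredicted. The draw is *unlucky* if more than $|U|/s$ vertices are bad and none is sampled. This has probability at most $n^{-4}$.

In line 1 of CLEAR, let $R^*$ be the minimum of $\operatorname{rad}$ over all vertices. The draw is *unlucky* if $\operatorname{rad}(o)>2R^*$. Some ball of radius $R^*$ contains more than half of $Y$, and every vertex in it has $\operatorname{rad}\le2R^*$. So this also has probability at most $n^{-4}$.

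Every draw is followed by a query, so only $O(n^2)$ draws occur in the whole run. With probability $1-O(n^{-2})$, none is unlucky. We assume this in the next three lemmas.

**Lemma 12 (Cell size).** *In line 9 of LOCALIZE, every sheltered center $a$ has $|U_a|\le|U|/p$.*

*Proof.* Let $v\in U_a$ be neither bad nor in $B(a,\beta)$. Let $b$ be the first vertex outside $B(a,\beta)$ on a shortest path from $a$ to $v$. Then $b\in\Gamma(a)$, and
$$g(b,v)\le g(a,v)-(1-\theta)\,d(a,b)<g(a,v)-4\omega\le g(A,v)-2.$$
No pair in $A^+\times\{r,v\}$ is mispredicted, so $\hat g$ and $g$ differ by at most $1/2$ on $A^+\times\{v\}$. Hence $\hat g(b,v)<\hat g(A,v)$.

By Lemma 7, each $b$ accounts for at most $2|U|/s$ such vertices $v$. At most $|U|/s$ vertices are bad. Since $|U|>s$,
$$|U_a|\le\Delta+|U|/s+2\Delta|U|/s\le4\Delta|U|/s=|U|/p.\qquad∎$$

Distances in a layer can span many scales. The choice of $o$ keeps the recursion shallow regardless.

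**Lemma 13 (Recursion depth).** *In line 9 of CLEAR, $|S_{i+1}|\le|Y|/2$.*

*Proof.* If $r=o$, then $d(z,o)=\rho$. Otherwise $d(z,o)>2R-R\ge\rho$. By Lemma 9, $S_{i+1}\subseteq Y\cap B(z,\rho/12)$.

Suppose this set contains more than half of $Y$. Then $R^*\le\rho/12$, so $\operatorname{rad}(o)\le\rho/6$. The set also meets $B(o,\operatorname{rad}(o))$, which gives $d(z,o)\le\rho/4$. This is a contradiction because $\rho>0$. ∎

**Lemma 14 (Completion).** *For every $\varepsilon>0$ there is a constant $c$ such that completion takes $O(D^{c\omega}n^\varepsilon|X|)$ queries.*

*Proof.* Let $\Psi$ stand for any factor of the form $(D^\omega\log n)^{O(1)}$. An attempt rejected in line 5 of LOCALIZE costs $O(|A^+|s\log n)\le p^2\Psi$ queries. By Lemma 11, all rejected attempts together cost $p^2\Psi|X|$. We ignore them from now on.

By Lemma 12, the recursion of LOCALIZE$(r,U)$ has depth at most $h$. At depth $i$ it has at most $(3s\log n)^i$ sets of size at most $|U|/p^i$. Their total size is at most $(12\Delta\log n)^i|U|$. Each call makes at most $p\Psi$ queries per element of its set, so the whole recursion costs $p\Psi|U|$.

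Consider one call of CLEAR. A vertex $v$ is passed to LOCALIZE only when $\rho_0\le d(r,v)\le2\rho_0$. This happens at most $k+1$ times, since $\rho_0$ grows by a factor greater than $1+1/k$ each time. The ball in line 6 has $D^{O(\omega)}$ vertices. Lines 1–7 therefore cost $p\Psi|Y|$ in total.

Define the *gain* of a call as the number of vertices closed before it returns. The call in line 9 has gain at least $|S_i|$, and its input set has size $|S_{i+1}|\le p|S_i|$. The explorations preceding it cost at most $2h|Q_{i+1}|\le2hp|S_i|$, because the sets $Q_0,Q_1,\dots$ are nested by Lemma 9. We charge these explorations to that call. The initial call has gain $|X|$.

Every call thus costs at most $p^2\Psi$ times its gain. The gains at one recursion depth sum to at most $|X|$, and there are $O(\log n)$ depths by Lemma 13. The total is $p^2\Psi|X|$. Take $h=\lceil3/\varepsilon\rceil$. ∎

**Theorem 15 (Query complexity).** *For every $\varepsilon>0$ there is a constant $c$ such that every graph of maximum degree $D$ with weights in $[1,W]$ can be learned with $O(D^cn^{1+\varepsilon}\log2W)$ expected composite queries.*

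*Proof.* Apply Fact 2 and Lemma 14, with $\omega=2$, at each of the $\lfloor\log W\rfloor+1$ scales. ∎

Theorem 1 follows from Theorem 6, Theorem 15 with $\varepsilon$ tending slowly to zero, and EXHAUSTIVE-QUERY.

## 5 Smooth Weights

Let $\phi\ge1$, and let the edge set be arbitrary. The weights are *$\phi$-smooth* if they are independent, are at least 1, and each $\ln w(e)$ has a density bounded by $\phi$. They need not be identically distributed.

Pareto weights with parameter $\alpha$ are $\max\{1,\alpha\}$-smooth. Adversarial weights multiplied by independent uniform factors from $[1,1+\eta]$, where $\eta\le1$, are $(2/\eta)$-smooth.

### 5.1 Description of FIND-SCALES

We compute small sets $X_j$ and pass them to BBB-R. The distances from one vertex place the other vertices on a line. For smooth weights, the gap around $u$ on this line is small only if $u$ has a correspondingly light edge.

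Put $\delta=1/(\phi n^8)$ and $K=\lceil\log(1/\delta)\rceil+1$. All the sets $X_j$ start empty, and we call FIND-SCALES$(V,0,\infty)$.

```
Algorithm 4: FIND-SCALES(X, a, b)
1  while a < b:
2      t ← 2^a; partition X by the components of G_t; in each part,
       pick a vertex x and query d_t(x,v) for every v in the part
3      for each u in X:
           γ(u) ← min of |d_t(x,u) − d_t(x,v)| over v ≠ u in its part
           j(u) ← ⌊log max{t, γ(u)}⌋      (both are ∞ if u is alone)
4      X ← { u in X : j(u) < b }; if X is empty: return
5      μ ← least integer such that j(u) ≤ μ for at least half of X
6      FIND-SCALES({ u in X : j(u) < μ }, a, μ)
7      X_j ← X for μ ≤ j < min{b, μ+K}; a ← μ+K
```

### 5.2 Correctness of FIND-SCALES

**Lemma 16 (Correctness).** *For any weights, $X_j$ contains both ends of every edge with weight in $[2^j,2^{j+1})$.*

*Proof.* We maintain the invariant that $X$ contains both ends of every edge with weight in $[2^a,2^b)$. Such an edge $uv$ lies within one part, so $\gamma(u)\le w(uv)$ and $2^{j(u)}\le w(uv)$. The same holds for $v$. Line 4 therefore preserves the invariant, and the call in line 6 satisfies it. That call handles the scales below $\mu$. Line 7 and the later iterations handle the rest. ∎

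### 5.3 Query Complexity of FIND-SCALES

Let $\lambda_t(u)$ be the least weight of an edge at $u$ in $G_t$.

**Lemma 17 (Separation).** *With probability $1-O(n^{-2})$, for every $t$ and all $x,u,v$ in one component of $G_t$ with $u\ne v$,*
$$|d_t(x,u)-d_t(x,v)|\ge\delta\lambda_t(u).$$

*Proof.* Suppose the inequality fails. Then no shortest path from $x$ to $v$ contains $u$, and in particular $x\ne u$. Let $e=zu$ be the last edge of a shortest path from $x$ to $u$, and let $H=G_t-e$. With $\xi=d_H(x,v)-d_H(x,z)$, we get $|w(e)-\xi|<\delta w(e)$.

Fix $e$ and condition on all the other weights. As $t$ varies, $H$ takes at most $m$ values. So $\xi$ lies in a fixed set of at most $2mn^2$ numbers. Each of them confines $\ln w(e)$ to an interval of length at most $\ln\frac{1+\delta}{1-\delta}\le3\delta$. Summing over $e$, the failure probability is at most $6m^2n^2\phi\delta=O(n^{-2})$. ∎

**Theorem 18 (Smoothed query complexity).** *For every $\varepsilon>0$ there is a constant $c$ such that every graph of maximum degree $D$ with $\phi$-smooth weights can be learned with $O(D^cn^{1+\varepsilon}\log2\phi)$ expected composite queries.*

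*Proof.* Assume the event of Lemma 17. Define the *size* of an iteration as $|X|$ after line 4. If $j(u)\le\mu$, then $\lambda_t(u)\le\gamma(u)/\delta<2^{\mu+K}$. So at least half of $X$ is incident to edges with weights in $[2^a,2^{\mu+K})$.

At one recursion depth, these ranges are disjoint over the iterations with $\mu+K\le b$. Those iterations have total size at most $4m$. Each call has at most one other iteration of positive size. Its size is at most $n$ in the initial call, and otherwise at most half the size of the iteration that made the call.

The total size $\Sigma_i$ at depth $i$ thus satisfies $\Sigma_0\le4m+n$ and $\Sigma_{i+1}\le4m+\Sigma_i/2$. Hence $\Sigma_i\le8m+n$. The depth is $O(\log n)$, so FIND-SCALES makes $O(Dn\log^2n)$ queries, and
$$\sum_j|X_j|=O(KDn\log n).$$
Run BBB-R on these sets. Since $K=O(\log(n\phi))$, Fact 2 and Lemma 14 with $\varepsilon/2$ give the bound. ∎

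The factor $\log\phi$ is also necessary over a wide range. We prove the following in Appendix B.

**Theorem 19 (Lower bound without ties).** *For $\phi\ge n^{16}$, learning connected graphs of maximum degree three with $\phi$-smooth weights requires $\Omega(n\min\{\sqrt n,\log\phi/\log n\})$ expected composite queries. In particular, graphs with arbitrary distinct weights require $\Omega(n^{3/2})$.*

## 6 Conclusion

Up to a factor $n^{o(1)}$, learning a bounded-degree weighted graph costs $n$ composite queries per weight scale, until exhaustive search becomes cheaper. A slight perturbation of the weights removes the dependence on the number of scales.

Two questions remain. First, can our upper bounds be achieved in polynomial time? The exponential cost comes from maintaining the hypotheses. Second, the nearly quadratic lower bound uses many edges of equal weight. For arbitrary distinct weights, our results place the exponent between $3/2$ and $2$, and we do not know its value.

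## Appendix A: Queries without a Threshold, and Other Restrictions

**Theorem 20 (No threshold).** *For every $\varepsilon>0$ there is a constant $c$ such that connected graphs of maximum degree $D$ with weights in $[1,W]$ can be learned with $O(D^{cW}n^{1+\varepsilon})$ expected distance and edge-weight queries at threshold 1.*

*Proof.* Apply Lemma 14 with $X=V$, no known edges, and $\omega=\lceil W\rceil$. ∎

**Theorem 21 (Necessary query types).**

*(a) An edge-weight query can be simulated by $D+1$ distance queries.*

*(b) Connected graphs of maximum degree three with weights in $[1,2\log n]$ require $\Omega(n^2)$ queries if we forbid any one of the following: thresholds above 1, component queries, or distance queries.*

*Proof.* (a) To find the weight of $uv$, start with $t=1$ and ask $x=q_d(u,v,t)$. If $x=\infty$, report no edge. If $x=t$, report weight $t$. Otherwise set $t=x$ and repeat.

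A path of length $t$ in $G_t$ is a single edge. If $uv$ is an edge, then $t\le w(uv)$ throughout. So both reports are correct.

When the answer is attained by a path with several edges, the next threshold deletes that path's edge at $u$. When it is attained by $uv$ itself, at most one more query follows. An edge therefore takes at most $(D-1)+2$ queries, and a non-edge at most $D+1$.

(b) Choose $h$ with $2^{h+1}\le n<2^{h+2}$. Take a unit-weight complete binary tree of height $h$, and pad it at the root with a path whose edges have weight $2h-1$. Hide an edge between a random leaf $u$ of the left subtree and a random leaf $v$ of the right subtree.

First give this edge weight $2h-1$. At threshold 1, no component query is affected. If $(x,y)$ detects the edge, we may replace padding vertices by the root. Then $d_1(x,y)\le2h$, which forces $(x,y)=(u,v)$. At higher thresholds, $u$ and $v$ are otherwise isolated, so again only $(u,v)$ detects the edge. Lemma 3 with $\eta=O(n^{-2})$ handles the first two restrictions.

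For the third, give the hidden edge weight 1. It affects no component query, and it affects edge-weight queries only on $\{u,v\}$. ∎

## Appendix B: Deferred Proof from Section 5

*Proof of Theorem 19.* Let $n$ be large and put $M=n^2$. Let $N$ be the largest power of two that is at most $n/4$. Let $L\ge2$ be the largest power of two with $L\le\sqrt N$ and $n^{4L+8}\le\phi$. Build the following graph.

- Take a root path $r_1,\dots,r_L$ and, for each $i\le L$, a *rail* $p_{i,1},\dots,p_{i,L}$. In all these paths, the edge from index $\tau$ to $\tau+1$ has weight $M^{2\tau}$.
- For each $\tau$, join $r_\tau$ to the root of a complete binary tree $T_\tau$ with leaves $p_{1,\tau},\dots,p_{L,\tau}$. Its leaf edges have weight $M^{2\tau+1}$, and the other new edges have weight $M^{2\tau}$.
- Join each $p_{i,L}$ to the root of a complete binary tree with $N/L$ leaves, called terminals. Edges at terminals have weight $M^{2L+3}$, and the other new edges have weight $M^{2L+2}$.

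There are at most $4N$ vertices, and the maximum degree is three. Pad with a unit-weight path at $r_L$. Hide an edge of weight $M^{2\sigma}$ between random distinct terminals $u,v$, where $\sigma$ is uniform in $\{1,\dots,L-1\}$. Finally, add an independent uniform number from $[0,1/n]$ to every weight. For each choice of $u,v,\sigma$, the weights are $n^{4L+8}$-smooth and almost surely distinct.

Condition on the graph without the hidden edge, and fix a query with threshold $t$. We may assume $t\le M^{2L}$. Let $\tau\ge1$ be least with $M^{2\tau}\ge t$. The hidden edge survives only if $\sigma\ge\tau-1$. The rails and $T_\tau$ connect all the terminals, so component queries are unaffected. An edge-weight query is affected with probability $O(N^{-2})$.

An edge at a terminal is longer than any path that avoids the terminals. As in Lemma 5, a pair $(x,y)$ can therefore detect the hidden edge only if $x=u$ or $y=v$. By symmetry, consider $y=v$, which has probability at most $1/N$.

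For $\tau'>\tau$, no shortest path uses a leaf edge of $T_{\tau'}$. Indeed, the detour through $r_{\tau'}$, $r_\tau$, $T_\tau$, and a rail has length at most $2nM^{2\tau'}<M^{2\tau'+1}$.

Let $P_i$ consist of rail $i$ from $p_{i,\tau}$ onward, together with its tree of terminals. Suppose $u\in P_i$ and $x\notin P_i$. A shortest path from $x$ to $u$ must then enter $P_i$ at $p_{i,\tau}$ and stay there. We can reroute it from $p_{i,\tau}$ through $T_\tau$ to the rail of $v$. The terminals have equal depths in their sets $P_i$, up to an additive 1. Hence
$$d_t(x,v)\le d_t(x,u)+2nM^{2\tau+1}+1\le d_t(x,u)+M^{2\tau+2}.$$

Detection therefore requires that $\sigma\in\{\tau-1,\tau\}$, or that $u$ lies in the same set $P_i$ as $x$. Given $v$, each event has probability $O(1/L)$. Lemma 3 now gives a lower bound of $\Omega(NL)$, as required. ∎
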